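\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dkl}{D_{\rm KL}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\HS}{{\rm HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\title{Dimension-Free Accuracy of Kullback-Leibler Gaussian Approximation
for Even Convex Quartic Local Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well the Gaussian closest in Kullback-Leibler divergence
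describes a target measure which need not be close to any Gaussian. The
target has density proportional to $\exp(-\Phi)$ with respect to a centered
Gaussian on a Hilbert space, and $\Phi$ is an integral of fourth powers of
linear functionals, such as $\int u^4$. We prove that the best Gaussian gives
the standard deviation of every linear functional to within a factor of six,
whatever the dimension, the reference covariance and the strength of the
potential. Using the recently proved Kannan-Lov\'asz-Simonovits inequality,
we then show that the pCN-MCMC method built on this Gaussian has, for a
suitable step size, an $L^2$ spectral gap of at least a universal constant
times $1/(1+d)$. Here $d$ is an effective dimension which can be read off
from the Gaussian, and the order in $d$ is optimal up to a logarithm. The
exponent four is a threshold. For finite dimensional targets a dimension-free
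covariance bound also holds for powers $2<p<4$, but it fails for every $p>4$,
and for convex quartic potentials which are not even. For general convex
polynomial local potentials we recover both bounds, with constants depending
only on the degree, by using Gaussians whose Schr\"odinger potential is an
expectation under the target.
\end{abstract}

\section{Introduction}
\label{sec:I}

Pinski, Simpson, Stuart and Weber \cite{PSSWa} proposed approximating a
measure on function space by the Gaussian which minimizes the
Kullback-Leibler (KL) divergence, and then using that Gaussian to generate
proposals in the preconditioned Crank-Nicolson (pCN) method. In their
experiments the Gaussian had nearly the right covariance, and the Markov chain
decorrelated quickly. They analyzed acceptance rates for one scalar quartic
potential, and asked for spectral gap estimates extending that analysis to
function space.

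Both observations are to be expected when the target is nearly Gaussian. For a
field with many non-Gaussian degrees of freedom, however, the minimal
divergence grows with their number, and its value says little about the
covariance. We show that for even convex quartic local potentials the best
Gaussian nevertheless has the right covariance, up to a universal factor. We
deduce a spectral gap, and we determine for which powers such a guarantee is
possible.

\subsection{Abstract Framework}

Let $\mu_0=N(0,C_0)$ be a nondegenerate Gaussian measure on a separable
Hilbert space $\cH$, of finite or infinite dimension. Let $(Z,\omega)$ be a
finite measure space, and let $\{\ell_z\}_{z\in Z}$ be a jointly measurable
family of $\mu_0$-measurable linear functionals with bounded variances. We
consider targets
\begin{equation}
\label{e:target}
\frac{d\mu}{d\mu_0}(u)\propto\exp\bigl(-\Phi(u)\bigr),\qquad
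\Phi(u)=\int_Z U_z\bigl(\ell_z(u)\bigr)\,\omega(dz),
\end{equation}
with convex $U_z:\R\to\R$, and call such a $\Phi$ a \emph{local potential}.
The model case is $\ell_z(u)=u(z)$, but the functionals may equally be
differences, averages or the rows of a design matrix. We write $\Sigma$ for
the covariance of $\mu$. A \emph{best Gaussian} is a minimizer of
$\Dkl(\nu\|\mu)$ over all Gaussian measures $\nu$ on $\cH$.

Our main concern is the \emph{even quartic} case
\begin{equation}
\label{e:quartic}
\Phi(u)=\frac1{12}\int_Z\ell_z(u)^4\,\omega(dz).
\end{equation}
This covers $U_z(t)=\alpha_zt^4+\alpha_z't^2$ with bounded nonnegative
coefficients: put $\alpha_z$ into $\omega$ and the quadratic term into
$\mu_0$. It also covers $\int|u(z)|^4dz$ for vector valued fields, because
$|y|^4=\frac13\E\la\xi,y\ra^4$ for a standard Gaussian vector $\xi$.

For bounded measurable $b\ge0$, let $N(0,C_b)$ be the Gaussian with density
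proportional to $\exp(-\frac12\int b_z\ell_z^2\,d\omega)$ with respect to
$\mu_0$. This is the Schr\"odinger parameterization of \cite{PSSWa}. Its
precision and its \emph{effective dimension} are
\begin{equation}
\label{e:schr}
C_b^{-1}=C_0^{-1}+\int b_z\,\ell_z\otimes\ell_z\,\omega(dz),\qquad
d(b):=\int b_z\Var_{N(0,C_b)}(\ell_z)\,\omega(dz).
\end{equation}
Since $d(b)=\tr(I-C_0^{-1/2}C_bC_0^{-1/2})$, it roughly counts the directions
in which $C_b$ differs from $C_0$. It is finite, and at most $\dim\cH$.

The sampler is the one proposed in \cite{PSSWa}. For $\nu=\mu_0$ it is the
standard pCN method of \cite{CRSW}.

\begin{algorithm}
\label{a:pcn}
Fix $\beta\in(0,1]$ and a Gaussian $\nu=N(m,C)$ equivalent to $\mu_0$. Write
$d\mu/d\nu\propto\exp(-\Delta)$ and $\rho=\sqrt{1-\beta^2}$. From state $u$:
\begin{enumerate}
\item Draw $\xi\sim N(0,C)$ and form $v=m+\rho(u-m)+\beta\xi$.
\item Move to $v$ with probability $1\wedge\exp(\Delta(u)-\Delta(v))$, and
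otherwise stay at $u$.
\end{enumerate}
\end{algorithm}

If $u,u'$ are consecutive states of the stationary chain, put
$\cE(f)=\frac12\E(f(u')-f(u))^2$. Then $\gap(\nu,\beta)$ is the infimum of
$\cE(f)/\Var_\mu(f)$ over nonconstant $f\in L^2(\mu)$.

\subsection{Main Results}

\begin{theorem}
\label{t:cov}
Let $\Phi$ be given by \eqref{e:quartic}. There is a unique best Gaussian
$\nu=N(0,C)$. It has $C=C_c$ with $c_z=\E^\nu\ell_z^2$, and
\[
\tfrac1{36}\,C\;\le\;\Sigma\;\le\;36\,C .
\]
\end{theorem}

There is no smallness assumption on $\Phi$, and no assumption on the signs or
the geometry of the interactions.

\begin{theorem}
\label{t:gap}
There is a universal $\kappa>0$ with the following property. In the setting of
Theorem \ref{t:cov}, let $d=d(c)$, let $M\ge1$, and suppose that
$c_z/M\le b_z\le Mc_z$ for all $z$. Then
\[
\frac{\kappa\beta^2}{M}\le\gap\bigl(N(0,C_b),\beta\bigr)\le19M\beta^2
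\qquad\text{whenever }\ \beta^2\le\frac1{2+3M^2d}.
\]
In particular the best Gaussian achieves a gap of at least $\kappa/(2+3d)$.
There are examples with $d\to\infty$ in which
$\sup_\beta\gap(\nu,\beta)=O(d^{-1}\log d)$.
\end{theorem}

Temperature and conditioning thus affect the bound only through $d$. The
factor $M$ shows that the optimal potential need only be computed to within a
constant factor. The next result shows that neither the degree nor the
symmetry in Theorem \ref{t:cov} can be relaxed.

\begin{theorem}
\label{t:sharp}
Let $\cH$ range over finite dimensional spaces, and let $\nu=N(m,C)$ be the
best Gaussian for \eqref{e:target}.
\begin{enumerate}
\item[(i)] If $U_z(t)=|t|^p$ with $2<p<4$, then $K^{-1}C\le\Sigma\le KC$ with
$K$ depending only on $p$.
\item[(ii)] For each $p>4$ there are examples with $U_z(t)=|t|^p$, and linear
functionals $\ell$, for which $\Var_\mu(\ell)/\Var_\nu(\ell)$ is arbitrarily
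large, and others for which it is arbitrarily small.
\item[(iii)] The same ratio can be arbitrarily large when the $U_z$ are convex
quartic polynomials which are not required to be even.
\end{enumerate}
\end{theorem}

For polynomial potentials these failures are due to the KL criterion. The
Schr\"odinger class itself always contains a good Gaussian.

\begin{theorem}
\label{t:poly}
For each integer $p\ge4$ there are $K_p<\infty$ and $\kappa_p\in(0,1)$ with
the following property. Let the $U_z$ be convex polynomials of degree at most
$p$ with bounded measurable coefficients. Let $m$ be the mean of $\mu$, and
put $h_z=\E^\mu U_z''(\ell_z)$. Then
\[
C_h\le\Sigma\le K_pC_h,
\]
and $\gap(N(m,C_{\kappa_ph}),\beta)\ge\beta^2/K_p$ whenever
$\beta^2\le 1/(K_p(1+d(h)))$.
\end{theorem}

Theorem \ref{t:cov} and the counterexamples use only classical tools. The
lower bound in Theorem \ref{t:gap}, Theorem \ref{t:sharp}(i) and Theorem
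\ref{t:poly} also use the Kannan-Lov\'asz-Simonovits (KLS) inequality, which
we quote from the recent preprint \cite{BKL} as Theorem \ref{t:kls}. The
double well and groundwater flow examples of \cite{PSSWa} are not convex local
potentials, and our results do not apply to them.

\subsection{Relation to Previous Work}

Existence of best Gaussians on function space is treated in \cite{PSSWb}. The
form of the optimal precision \cite{OA} and the convexity of the problem for
log-concave targets \cite{CB} are well known in machine learning. Accuracy has
been established in the small noise or large sample regime, where the target
is asymptotically Gaussian, by Lu, Stuart and Weber \cite{LSW} and by
Katsevich and Rigollet \cite{KR}. Margossian and Saul \cite{MS} prove exact
recovery of correlations under elliptical symmetry. For ferromagnetic
$\varphi^4$ models, the skeleton inequalities of Brydges, Fr\"ohlich and Sokal
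\cite{BFS} bound correlations by low order diagrams; they rely on the signs of
the couplings. We know of no earlier dimension-free comparison of $C$ with
$\Sigma$ for arbitrary couplings of arbitrary strength.

When there is no quadratic term, the best Gaussian for $p$-th powers defines
the Lewis position of a subspace of $L_p$ \cite{Lew}. Cohen and Peng \cite{CP}
showed that the associated fixed point map is a contraction for $p<4$, and we
borrow that idea for Theorem \ref{t:sharp}(i). The contraction is lost at
$p=4$, so Theorem \ref{t:cov} needs a different mechanism.

Hairer, Stuart and Vollmer \cite{HSV} proved that standard pCN has a
dimension-independent gap, with implicit dependence on $\Phi$. Andrieu, Lee,
Power and Wang \cite{ALPW} obtained a gap of order $1/(L\tr C_0)$ for convex
$\Phi$ with $L$-Lipschitz gradient and minimum at the origin. Quartic
potentials have $L=\infty$, but we use their route from acceptance
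probabilities to conductance. For Hessian-based proposals, Rudolf and Sprungk
\cite{RS} prove noise-independent gaps for Gaussian targets, and robust
acceptance rates and jump distances for asymptotically Gaussian ones.

Our variance bounds use the $L^2$ duality method of H\"ormander, in the form
found in \cite{HS,CFM}. The idea of discarding the places where $U''$ is small
appears in the quantile Brascamp-Lieb inequality of Magazinov and Peled
\cite{MP}, and Lemma \ref{l:quantile} is in the same spirit. The inverse
Fisher information, which is our $C_h$, was proposed as a preconditioner by
Titsias \cite{Tit}.

\subsection{Outline}

Section \ref{sec:S} uses a scalar problem to explain why four is the critical
exponent. Section \ref{sec:G} proves Theorem \ref{t:cov}. Section
\ref{sec:MCMC} proves Theorem \ref{t:gap} and applies it to conditioned
diffusions. Section \ref{sec:P} proves Theorems \ref{t:sharp}(i) and
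\ref{t:poly}, and Section \ref{sec:C} lists some open questions. The
counterexamples are constructed in Appendix \ref{a:counter}.

\section{Scalar Example}
\label{sec:S}

Let $\mu(dx)\propto\exp(-|x|^p/p)\,dx$ on $\R$, with $p>2$. Denote its
variance by $s$ and its best Gaussian by $\nu=N(0,c)$. Stationarity in $c$
gives $\E^\nu|x|^p=1$, and integration by parts gives $\E^\mu|x|^p=1$. Hence
\begin{equation}
\label{e:scalar}
0<\Dkl(\nu\|\mu)+\Dkl(\mu\|\nu)
=(\E^\nu-\E^\mu)\Bigl[\frac{|x|^p}{p}-\frac{x^2}{2c}\Bigr]
=\frac12\Bigl(\frac sc-1\Bigr).
\end{equation}
So $r=s/c$ exceeds one. For $p=4$ it is about $1.17$.

The following informal picture, made rigorous in Appendix \ref{a:counter},
shows how such an error propagates. Take many independent copies of $x$, let
$Q$ be the average of their squares, and attach a new variable $y$ through a
potential which behaves like $\frac12Q^{p/2-1}y^2$. The average $Q$
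concentrates at $s$ under the target and at $c$ under the best Gaussian. The
variance ratio for $y$ is therefore $r^{1-p/2}$. When the construction is
repeated, errors decay if $p<4$ and grow without bound if $p>4$.

At $p=4$ an error is handed on at full strength. Every stage may add a fresh
error of its own, and one might expect these to accumulate. They do not,
because the self-interaction which creates an error also damps the errors
passing through it. In the proof below, both effects are proportional to the
same quantity $g_a$, and in \eqref{e:small} the damping is the larger.

\section{Accuracy of the Best Gaussian}
\label{sec:G}

Subsection \ref{ssec:GS} collects standard facts. In subsection \ref{ssec:NF}
we rewrite the target relative to its best Gaussian, and in subsection
\ref{ssec:CB} we bound its covariance.

\subsection{General Setting}
\label{ssec:GS}

Let $\gamma$ be the standard Gaussian measure on $\R^n$ or $\R^{\mathbb N}$.
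In Karhunen-Lo\`eve coordinates $\mu_0$ becomes $\gamma$, and $\ell_z$ becomes
$\la a_z,x\ra$ with $\sup_z|a_z|<\infty$, the norm being that of $\ell^2$. We
regard covariances as operators on $\ell^2$. The Gaussians equivalent to
$\gamma$ are the $N(m,C)$ with $m\in\ell^2$, $C$ invertible and $C-I$
Hilbert-Schmidt \cite{Bog}, and for these
\begin{equation}
\label{e:klg}
\Dkl(N(m,C)\|\gamma)=\tfrac12|m|^2+\tfrac12\tr(C-I-\log C).
\end{equation}
The substitution $x=m+C^{1/2}x'$ turns $N(m,C)$ into $\gamma$, and commutes
with Algorithm \ref{a:pcn}. We call this \emph{standardizing} $N(m,C)$.

We will pass to infinite dimensions by the following observation. If
probability densities converge in $L^2(\gamma)$, then their covariances
converge in operator norm. This follows from the Cauchy-Schwarz inequality and
$\E^\gamma\la v,x\ra^4=3|v|^4$.

For a symmetric operator $B$ we write $B[v,w]=\la v,Bw\ra$.

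\begin{lemma}
\label{l:basic}
Let $\mu\propto e^{-V}dx$ be a probability measure on $\R^n$ with covariance
$\Sigma$. Assume that $V\in C^2$ is convex, and that its first two derivatives
have polynomial growth. Write $\E=\E^\mu$, $J=\E\nabla^2V$ and
$L f=\nabla\cdot\nabla f-\la\nabla V,\nabla f\ra$.
\begin{enumerate}
\item[(a)] $\E(\partial_aV)^2=J[a,a]$ for all $a$, and $\Sigma\ge J^{-1}$.
\item[(b)] $\E(Lf)^2=\E\|\nabla^2f\|_{\HS}^2+\E\,\nabla^2V[\nabla f,\nabla f]$
for $f\in C_c^\infty$.
\item[(c)] If $(\E\la v,\nabla f\ra)^2\le B\,\E(Lf)^2$ for all
$f\in C_c^\infty$, then $\Sigma[v,v]\le B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are the Cram\'er-Rao inequality and Bochner's identity. For
(c), note that $\E\la v,\nabla f\ra=-\E[\la v,x\ra Lf]$. It therefore suffices
that $L(C_c^\infty)$ be dense among the mean zero functions in $L^2(\mu)$, as
in \cite{CFM}. If $k\in L^2(\mu)$ is orthogonal to this range, then
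$g=ke^{-V}$ solves $\nabla\cdot\nabla g=-\nabla\cdot(g\nabla V)$ in
distributions, so $k\in H^1_{\rm loc}$. Testing with $\chi^2k$, for a cutoff
$\chi$, gives $\E\chi^2|\nabla k|^2\le4\E k^2|\nabla\chi|^2$. Letting
$\chi\uparrow1$ shows that $k$ is constant.
\end{proof}

Linear images of log-concave measures are log-concave. A symmetric log-concave
random variable $t$ with variance $s$ and density $f_t$ satisfies
\begin{equation}
\label{e:1d}
\sup f_t\le(2s)^{-1/2},\qquad \E t^4\le6s^2,
\end{equation}
with equality for the Laplace distribution \cite{Hen,KPB}.

\subsection{A Normal Form}
\label{ssec:NF}

Let $H_4(t)=t^4-6t^2+3$, and note that $H_4\ge-6$.

\begin{lemma}
\label{l:normal}
For \eqref{e:quartic} there is a unique best Gaussian $\nu$. It equals
$N(0,C_c)$ with $c_z=\E^\nu\ell_z^2$, and any centered Gaussian satisfying
this relation is $\nu$. After standardizing $\nu$,
\begin{equation}
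\label{e:normal}
\mu\propto e^{-\Delta}\gamma,\qquad
\Delta(x)=\frac1{12}\int H_4(\la a,x\ra)\,\eta(da),\qquad
\int a\otimes a\,\eta(da)\le I,
\end{equation}
where $\eta$ is a finite measure on the unit sphere.
\end{lemma}

\begin{proof}
A minimizer exists, because relative entropy has weakly compact sublevel sets
and the Gaussians form a weakly closed set \cite{PSSWb}. It is equivalent to
$\mu_0$. In Karhunen-Lo\`eve coordinates the objective is, up to a constant,
\eqref{e:klg} plus
\[
\frac1{12}\int(m_z^4+6m_z^2c_z+3c_z^2)\,d\omega,\qquad
m_z=\la a_z,m\ra,\quad c_z=C[a_z,a_z].
\]
So every minimizer has $m=0$. Differentiating along $C+\eps\,v\otimes v$ gives
\[
C^{-1}=I+\int c_z\,a_z\otimes a_z\,d\omega,
\]
that is, $C=C_c$.

Let $\nu$ be any centered Gaussian satisfying this equation. Then
$d\mu/d\nu\propto e^{-\Delta}$ with
$\Delta=\frac1{12}\int(\ell_z^4-6c_z\ell_z^2+3c_z^2)\,d\omega$. Standardizing
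replaces $a_z$ by $a_z'=C^{1/2}a_z$, and
\[
|a_z'|^2=c_z,\qquad\int c_z\,a_z'\otimes a_z'\,d\omega=I-C\le I.
\]
We obtain \eqref{e:normal} by taking for $\eta$ the image of
$c_z^2\,\omega(dz)$ under $z\mapsto a_z'/|a_z'|$. If $t\sim N(0,\sigma^2)$
then $\E H_4(t)=3(\sigma^2-1)^2$. Hence every centered Gaussian $\nu'$
satisfies
\[
\Dkl(\nu'\|\mu)-\Dkl(\nu\|\mu)=\Dkl(\nu'\|\nu)+\E^{\nu'}\Delta
\ge\Dkl(\nu'\|\nu),
\]
and $\nu$ is the unique minimizer.
\end{proof}

\subsection{The Covariance Bound}
\label{ssec:CB}

\begin{proposition}
\label{p:main}
Every measure of the form \eqref{e:normal} on $\R^n$ has covariance satisfying
$\frac1{36}I\le\Sigma\le36I$.
\end{proposition}

\begin{proof}
Put $t_a=\la a,x\ra$, $s_a=\E t_a^2$ and $A=I-\int a\otimes a\,d\eta\ge0$.
Then $\mu\propto e^{-V}dx$, where
\[
V=\tfrac12A[x,x]+\tfrac1{12}\int t_a^4\,d\eta,\qquad
\nabla^2V=A+\int t_a^2\,a\otimes a\,d\eta .
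\]
In particular $\mu$ is even and log-concave, and
$J=A+\int s_a\,a\otimes a\,d\eta$. Let $R$ be the largest eigenvalue of
$\Sigma$ and $v$ a corresponding unit eigenvector. It suffices to prove
$R<36$, since then $J\le36I$ and Lemma \ref{l:basic}(a) gives the lower bound.
Suppose, for a contradiction, that $R\ge36$.

\smallskip
\emph{Step 1: a family of upper bounds.}
For each $a$ let $\varphi_a$ be a bounded Lipschitz function on $\R$ with
$\varphi_a(0)=1$; only two such functions will be used. Evaluate $\varphi_a$
and $\varphi_a'$ at $t_a$, and put
\[
G_a=\varphi_a\,\partial_aV-\varphi_a'+\frac{1-\varphi_a}{t_a}.
\]
Let $f\in C_c^\infty$. Apply $\E\,\partial_aF=\E[F\partial_aV]$ to
$F=t_a\varphi_a\,\partial_af$. Since $\partial_at_a=1$, the result can be
written
\[
\E\,\partial_af=\E[G_a\,t_a\partial_af]-\E[t_a\varphi_a\,\partial_a^2f].
\]
Now $v=Av+\int\la a,v\ra a\,d\eta$. Hence
\[
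\E\la v,\nabla f\ra=\E A[v,\nabla f]
+\int\la a,v\ra\,\E[G_a\,t_a\partial_af]\,d\eta-\E\la T,\nabla^2f\ra_{\HS},
\]
where $T=\int\la a,v\ra\,t_a\varphi_a\;a\otimes a\,d\eta$. By Lemma
\ref{l:basic}(b),
\[
\E(Lf)^2=\E A[\nabla f,\nabla f]+\int\E(t_a\partial_af)^2\,d\eta
+\E\|\nabla^2f\|_{\HS}^2 .
\]
The Cauchy-Schwarz inequality and Lemma \ref{l:basic}(c) now give
\begin{equation}
\label{e:dual}
R\le A[v,v]+\int\la a,v\ra^2\,\E G_a^2\,d\eta+\E\|T\|_{\HS}^2 .
\end{equation}

\emph{Step 2: splitting the sphere.}
Let
\[
S=\{a:s_a<R/3\},\qquad \Gamma_S=\int_Sa\otimes a\,d\eta,\qquad
g_a=\Gamma_S[a,a].
\]
For a measurable set $E$ and real numbers $y_a$, the inequality
$2y_ay_{a'}\le y_a^2+y_{a'}^2$ gives
\[
\Bigl\|\int_Ey_a\,a\otimes a\,d\eta\Bigr\|_{\HS}^2
=\iint_{E\times E}y_ay_{a'}\la a,a'\ra^2\,d\eta\,d\eta
\le\int_Ey_a^2\int_E\la a,a'\ra^2\,\eta(da')\,\eta(da).
\]
The inner integral equals $g_a$ when $E=S$, and is at most $1$ when $E=S^c$.
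Split $T$ into these two parts, and use
$\|T_1+T_2\|^2\le2\|T_1\|^2+2\|T_2\|^2$. Then \eqref{e:dual} becomes
\begin{equation}
\label{e:cost}
R\le A[v,v]+\int\la a,v\ra^2\,k_a\,d\eta,\qquad
k_a=\begin{cases}
\E G_a^2+2g_a\,\E(t_a\varphi_a)^2,&a\in S,\\
\E G_a^2+2\,\E(t_a\varphi_a)^2,&a\notin S.
\end{cases}
\end{equation}
We have $A[v,v]+\int\la a,v\ra^2d\eta=1$ and $R>1$. So we reach a contradiction
once we choose the $\varphi_a$ with $k_a<R$ for $\eta$-almost every $a$.

\smallskip
\emph{Step 3: directions of small variance.}
For $a\in S$ take $\varphi_a\equiv1$, so that $\E G_a^2=J[a,a]$. By the
definition of $S$,
\[
J\le R(I-\Gamma_S)+\tfrac R3\Gamma_S .
\]
Therefore
\begin{equation}
\label{e:small}
k_a\le R-\tfrac{2R}3\,g_a+2s_a\,g_a=R-2\bigl(\tfrac R3-s_a\bigr)g_a .
\end{equation}
This is less than $R$ unless $a\in\ker\Gamma_S$. If $\Pi$ is the orthogonal
projection onto that kernel, then
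$\eta(S\cap\ker\Gamma_S)\le\int_S|\Pi a|^2d\eta=\tr(\Pi\Gamma_S)=0$.

\smallskip
\emph{Step 4: directions of large variance.}
For $a\notin S$ take $\varphi_a(t)=\varphi(t)=(1-5|t|)_+$. Then
$|t\varphi|\le\frac1{20}$, and
\[
\int_\R(\varphi')^2dt=10,\qquad\int_\R\varphi^4dt=\frac2{25},\qquad
\int_\R\Bigl(\frac{1-\varphi}t\Bigr)^2dt=20 .
\]
Since $s_a\ge12$, \eqref{e:1d} shows that the density of $t_a$ is at most
$24^{-1/2}<0.205=:q$. By \eqref{e:1d} and Minkowski's inequality,
\[
\|\partial_a^2V\|_{L^2(\mu)}
\le A[a,a]+\sqrt6\int s_{a'}\la a,a'\ra^2\,\eta(da')\le\sqrt6\,R .
\]
Integration by parts gives
$\E\varphi^2(\partial_aV)^2=\E[2\varphi\varphi'\partial_aV+\varphi^2\partial_a^2V]$.
Consequently
\[
\E(\varphi\,\partial_aV-\varphi')^2=\E(\varphi')^2+\E[\varphi^2\partial_a^2V]
\le10q+R\sqrt{12q/25}\le0.371R,
\]
where we used $R\ge36$. Also $\E((1-\varphi)/t_a)^2\le20q\le0.114R$. Thus
\[
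\|G_a\|_{L^2(\mu)}\le(0.61+0.34)\sqrt R,\qquad
k_a\le0.9025R+\tfrac1{200}<R.
\]
This contradicts \eqref{e:cost}.
\end{proof}

\emph{Proof of Theorem \ref{t:cov}.}
By Lemma \ref{l:normal} and Proposition \ref{p:main}, only the case of
\eqref{e:normal} on $\R^{\mathbb N}$ remains. Let $P_n$ be the projection onto
the first $n$ coordinates. Then
\[
\Delta_n:=\E^\gamma[\Delta\mid x_1,\dots,x_n]
=\frac1{12}\int|P_na|^4H_4\Bigl(\frac{\la P_na,x\ra}{|P_na|}\Bigr)\eta(da).
\]
This is of the form \eqref{e:normal} on $\R^n$, because
$\int|P_na|^2\,P_na\otimes P_na\,d\eta\le I$. So the probability measure
proportional to $e^{-\Delta_n}\gamma$ has covariance between $\frac1{36}I$ and
$36I$. The $\Delta_n$ are uniformly bounded below, and converge almost surely
to $\Delta$ by the martingale convergence theorem. The densities therefore
converge in $L^2(\gamma)$, and the bounds pass to the limit.
\endproof

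\begin{remark}
\rm Proposition \ref{p:main} allows $A=0$. In Lewis position \cite{Lew}, the
norm of an $n$-dimensional subspace of $L_4$ is
$\|x\|^4=\int\la a,x\ra^4d\eta$ with $\int a\otimes a\,d\eta=I$. The uniform
measure on its unit ball has covariance proportional to that of
$\exp(-\|x\|^4/12)\,dx$. So for subspaces of $L_4$, the Lewis position is
isotropic up to scaling and a universal factor.
\end{remark}

\section{Improved MCMC Sampling}
\label{sec:MCMC}

A good covariance does not by itself give a spectral gap, since the chain may
stick in the tails. Subsection \ref{ssec:crit} adds a pointwise condition
which prevents this. Subsection \ref{ssec:best} verifies it for the best
Gaussian, and subsection \ref{ssec:CD} gives examples on path space.

\subsection{A Spectral Gap Criterion}
\label{ssec:crit}

We use the KLS inequality. Its proof by Bizeul, Klartag and Lehec builds on a
criterion of Song and Zhang; see also \cite{BK}.

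\begin{theorem}[Theorem 1.1 of \cite{BKL}]
\label{t:kls}
There is a universal $\psi\ge1$ such that every log-concave probability
measure $\mu$ on $\R^n$, with covariance $\Sigma$, satisfies
\[
\Var_\mu(f)\le\psi\,\|\Sigma\|_{\rm op}\,\E^\mu|\nabla f|^2
\]
for all locally Lipschitz $f\in L^2(\mu)$.
\end{theorem}

For log-concave measures the Poincar\'e inequality implies Cheeger's
inequality \cite{Led}. In its three-set form \cite[Lemma 14]{ALPW}, this gives
a universal $\kappa_0\in(0,1]$ such that, if $\Sigma\le KI$, every measurable
partition $\R^n=S_1\cup S_2\cup S_3$ satisfies
\begin{equation}
\label{e:iso}
\mu(S_3)\ge\kappa_0K^{-1/2}\dist(S_1,S_2)\min\{\mu(S_1),\mu(S_2)\}.
\end{equation}

Let $\cL=\nabla\cdot\nabla-\la x,\nabla\ra$ be the Ornstein-Uhlenbeck
generator. On a function of $t=\la a,x\ra$ it acts by
$\cL W=|a|^2W''(t)-tW'(t)$.

\begin{proposition}
\label{p:gap}
Let $\mu\propto e^{-\Delta}\gamma$ on $\R^n$ or $\R^{\mathbb N}$, where
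$\Delta=\int W_z(\la a_z,x\ra)\,d\omega$. Assume that $\sup_z|a_z|<\infty$,
and that the $W_z$ are polynomials of degree at most $p$ with bounded
coefficients. Suppose also that, for some $\Lambda\ge0$ and $K\ge1$:
\begin{enumerate}
\item[(i)] $\Delta$ is bounded below, and $W_z''\ge-b_z$ for some $b\ge0$ with
$\int b_z\,a_z\otimes a_z\,d\omega\le I$;
\item[(ii)] $\cL\Delta\le\Lambda$ almost everywhere;
\item[(iii)] the covariance of $\mu$ is at most $KI$.
\end{enumerate}
Then $\gap(\gamma,\beta)\ge\kappa(p)\beta^2/K$ whenever
$\beta^2\le1/(2+\Lambda)$, where $\kappa(p)>0$ depends only on $p$.
\end{proposition}

\begin{proof}
We first work on $\R^n$, where $\mu$ is log-concave by (i). Let
$Q(x,\cdot)=N(\rho x,\beta^2I)$ be the proposal,
$\alpha(x,y)=1\wedge e^{\Delta(x)-\Delta(y)}$ the acceptance probability, and
$P$ the transition kernel.

\smallskip
\emph{Step 1: acceptance from every state.}
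We have $Q=e^{s\cL}$ with $s=-\log\rho$, and $s\le\beta^2$ because
$\beta^2\le\frac12$. By (ii), for every $x$,
\[
Q\Delta(x)-\Delta(x)=\int_0^se^{r\cL}\cL\Delta(x)\,dr\le s\Lambda\le1 .
\]
The centered variable $Y=\Delta(\rho x+\beta\xi)-Q\Delta(x)$ is a polynomial
of degree at most $p$ in $\xi\sim\gamma$. Hypercontractivity \cite{Bog} gives
$\|Y\|_4\le3^{p/2}\|Y\|_2$, and then H\"older's inequality gives
$\|Y\|_1\ge3^{-p}\|Y\|_2$. Since
\[
\tfrac12\|Y\|_1=\E Y_-\le\|Y\|_2\,\bbP(Y\le0)^{1/2},
\]
we get $\bbP(Y\le0)\ge9^{-p}/4$; this also holds if $Y\equiv0$. Therefore
\[
\int\alpha(x,y)\,Q(x,dy)\ge\alpha_0:=9^{-p}/(4e)\qquad\text{for all }x.
\]

\emph{Step 2: conductance.}
We follow \cite{ALPW}. Let $|x-x'|\le\alpha_0\beta$, with
$\Delta(x)\le\Delta(x')$. Then $\alpha(x',\cdot)\ge\alpha(x,\cdot)$, so both
$P(x,\cdot)$ and $P(x',\cdot)$ dominate
$\alpha(x,\cdot)\,(Q(x,\cdot)\wedge Q(x',\cdot))$. The total variation
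distance between the two proposals is at most $|x-x'|/(2\beta)$, so this
measure has mass at least $\alpha_0/2$.

Let $\mu(E)\le\frac12$. Define
\[
S_1=\{x\in E:P(x,E^c)<\alpha_0/4\},\qquad
S_2=\{x\notin E:P(x,E)<\alpha_0/4\},
\]
and let $S_3$ be the rest of $\R^n$. By the previous paragraph,
$\dist(S_1,S_2)\ge\alpha_0\beta$. If $\mu(S_1)\le\mu(E)/2$ or
$\mu(S_2)\le\mu(E^c)/2$, then $\mu(S_3)\ge\mu(E)/2$. Otherwise we apply
\eqref{e:iso}. In either case, by reversibility,
\[
\int_EP(x,E^c)\,\mu(dx)\ge\frac{\alpha_0}8\,\mu(S_3)
\ge\frac{\kappa_0\alpha_0^2\beta}{16\sqrt K}\,\mu(E).
\]
The gap of a reversible kernel is at least half the square of its conductance
\cite{LS}. This proves the claim on $\R^n$.

\smallskip
\emph{Step 3: infinite dimensions.}
Let $\Delta_n=\E^\gamma[\Delta\mid x_1,\dots,x_n]$. This is a polynomial of
degree at most $p$. It satisfies $\nabla^2\Delta_n\ge-I$ by (i), and
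$\cL\Delta_n\le\Lambda$ because $\cL$ commutes with the conditional
expectation. The normalized densities $\varrho_n\propto e^{-\Delta_n}$ converge
boundedly and almost surely to $\varrho=d\mu/d\gamma$. Hence
$\varrho_n\gamma$ has covariance at most $(K+o(1))I$, and Steps 1 and 2 apply
to its marginal on $\R^n$.

If $f$ is bounded and depends on finitely many coordinates, then for large $n$
the corresponding Dirichlet form is
\[
\tfrac12\iint\bigl(f(x)-f(y)\bigr)^2\min\{\varrho_n(x),\varrho_n(y)\}\,
\gamma(dx)\,Q(x,dy).
\]
It converges to $\cE(f)$, and the variance of $f$ converges as well. Such $f$
are dense in $L^2(\mu)$, and $\cE$ is continuous there.
\end{proof}

The transition operator has no negative spectrum, so the gap controls
convergence in $L^2(\mu)$. Indeed $Q$ is a nonnegative operator on
$L^2(\gamma)$, and
\[
\la f,Pf\ra_\mu\ge\int_0^\infty
\la f1_{\varrho>r},Q(f1_{\varrho>r})\ra_\gamma\,dr\ge0 .
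\]

\subsection{Sampling with the Best Gaussian}
\label{ssec:best}

We now combine Proposition \ref{p:gap} with Theorem \ref{t:cov}.

\smallskip
\emph{Proof of Theorem \ref{t:gap}.}
By \eqref{e:schr}, $C/M\le C_b\le MC$. Standardize $N(0,C_b)$. Theorem
\ref{t:cov} then says that the covariance of $\mu$ lies between $I/(36M)$ and
$36MI$. Moreover
\[
\Delta=\int W_z(\la a_z,x\ra)\,d\omega,\qquad
W_z(t)=\frac{t^4}{12}-\frac{b_zt^2}2,
\]
with $|a_z|^2\le Mc_z$ and $\int b_z\,a_z\otimes a_z\,d\omega\le I$. So
hypotheses (i) and (iii) of Proposition \ref{p:gap} hold. For (ii),
\[
\cL W_z=(|a_z|^2+b_z)t^2-\tfrac13t^4-|a_z|^2b_z
\le\tfrac34(|a_z|^2+b_z)^2\le3M^2c_z^2 .
\]
Since $d=\int c_z^2\,d\omega$, we may take $\Lambda=3M^2d$. This gives the
lower bound.

For the upper bound, which holds for every $\beta$, take $f=x_1$. Then
\[
\frac{\cE(f)}{\Var_\mu(f)}
\le\frac{\beta^2}{2\Var_\mu(f)}+\frac{(1-\rho)^2}2\le19M\beta^2 .
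\]

For the last assertion take $\mu_0=N(0,2I)$ on $\R^n$ and
$\Phi=\frac1{24}\sum_ix_i^4$. By Lemma \ref{l:normal}, $\nu=\gamma$ and
$d=n/2$. Up to a constant, $\Delta=\frac1{24}\sum_i(x_i^2-3)^2$. From
$x_*=(\sqrt3,\dots,\sqrt3)$ the acceptance probability is
\[
\Bigl(\E\exp\bigl(-\tfrac1{24}(y^2-3)^2\bigr)\Bigr)^n,\qquad
y\sim N(\rho\sqrt3,\beta^2).
\]
With probability at least $\frac12$, $y$ is at distance at least $\beta/4$
from $\pm\sqrt3$. So this expression is at most $e^{-\kappa'\beta^2n}$ for a
universal $\kappa'>0$. The acceptance probability is continuous in the state,
so testing with indicators of small balls around $x_*$ bounds the gap by the
same quantity. Finally,
$\min\{19\beta^2,e^{-\kappa'\beta^2n}\}=O(n^{-1}\log n)$ uniformly in $\beta$.
\endproof

\subsection{Conditioned Diffusion Process}
\label{ssec:CD}

The effective dimension can be bounded without computing $\nu$. We have
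$d=4\E^\nu\Phi$, so optimality of $\nu$ gives
\begin{equation}
\label{e:trial}
d\le4\bigl(\Dkl(\nu'\|\mu_0)+\E^{\nu'}\Phi\bigr)
\qquad\text{for every Gaussian }\nu'.
\end{equation}
Consider the standard Brownian bridge from $0$ to $0$ on $[0,1]$, reweighted
by $\exp(-\eps^{-2}\int_0^1V(u(t))\,dt)$. Let $\nu_k$ be the centered Gaussian
with precision $-d^2/dt^2+k^2$ and Dirichlet conditions. Its pointwise
variance is at most $1/(2k)$.

First let $V(u)=u^4+\frac12u^2$, the potential of the scalar example in
\cite{PSSWa}. Absorb the quadratic term, so that $\mu_0=\nu_{1/\eps}$. Then
\eqref{e:trial} with $\nu'=\mu_0$ gives $d\le3$. Algorithm \ref{a:pcn} with
the best Gaussian and $\beta^2=1/11$ thus has a gap bounded below uniformly in
$\eps$.

With Brownian bridge proposals, by contrast, the gap is $O(\eps^{1/2})$ for
every choice of $\beta$. To see this, let $x_j$ be the Karhunen-Lo\`eve
coordinates of the bridge. Since $\Var_\mu(x_j)\to1$ as $j\to\infty$, testing
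with $x_j$ bounds the gap by $\beta^2$. Testing with $1_{x_1>0}$ bounds it by
twice the mean acceptance rate, which is at most $\mu(|x_1|>r)+r/\beta$ for
any $r>0$. Theorem \ref{t:cov} gives $\Var_\mu(x_1)=O(\eps^2)$. Optimizing in
$r$, the gap is $O(\min\{\beta^2,(\eps/\beta)^{2/3}\})=O(\eps^{1/2})$.

Next let $V(u)=u^4$, whose Hessian vanishes at the minimum. Now $\mu_0$ is the
Brownian bridge, and
\[
\Dkl(\nu_k\|\mu_0)\le\tfrac12\log\frac{\sinh k}{k}\le\frac k2,\qquad
\E^{\nu_k}\Phi\le\frac{3}{4\eps^2k^2}.
\]
Taking $k=\eps^{-2/3}$ in \eqref{e:trial} gives $d\le5\eps^{-2/3}$. For
$\eps\le1$ the best Gaussian therefore achieves a gap of at least a constant
times $\eps^{2/3}$.

\section{General Local Potentials}
\label{sec:P}

The best Gaussian averages $U_z''$ under $\nu$. Here we average it under $\mu$
instead.

\subsection{Averaging the Hessian under the Target}

The following lemma reverses the Cram\'er-Rao inequality.

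\begin{lemma}
\label{l:quantile}
Let $\mu\propto e^{-V}dx$ on $\R^n$, where
$V=\frac12|x|^2+\int U_z(t_z)\,d\omega$ and $t_z=\la a_z,x\ra$. Assume that
the $U_z$ are convex and $C^2$, and that $U_z,U_z',U_z''$ have polynomial
growth uniformly in $z$. Put $h_z=\E U_z''(t_z)$. Suppose that, for some
$\eps\in(0,1]$,
\begin{equation}
\label{e:smallball}
\mu\bigl(U_z''(t_z)<\eps h_z\bigr)\le\frac1{4\psi}\qquad\text{for all }z.
\end{equation}
Then $C_h\le\Sigma\le(4/\eps)\,C_h$.
\end{lemma}

\begin{proof}
We have $C_h=J^{-1}$, so the lower bound is Lemma \ref{l:basic}(a). Change
coordinates linearly so that $J=I$. The quadratic part of $V$ becomes
$\frac12A[x,x]$, where $A+\int h_z\,a_z\otimes a_z\,d\omega=I$. Let
$R=\|\Sigma\|_{\rm op}$, with unit eigenvector $v$, and let $B_z$ be the event
in \eqref{e:smallball}. For $f\in C_c^\infty$,
\begin{align*}
\E\la v,\nabla f\ra
={}&\Bigl(\E A[v,\nabla f]
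+\int h_z\la a_z,v\ra\,\E[1_{B_z^c}\,\partial_{a_z}f]\,d\omega\Bigr)\\
&+\int h_z\la a_z,v\ra\,\E[1_{B_z}\,\partial_{a_z}f]\,d\omega .
\end{align*}
On $B_z^c$ we have $h_z\le U_z''(t_z)/\eps$. By the Cauchy-Schwarz inequality
and Lemma \ref{l:basic}(b), the bracket is at most
$\eps^{-1/2}\|Lf\|_{L^2(\mu)}$ in absolute value. By the Cauchy-Schwarz
inequality and \eqref{e:smallball}, the last term is at most
$(4\psi)^{-1/2}\|\nabla f\|_{L^2(\mu)}$ in absolute value.

Since $\E|\nabla f|^2=-\E[(f-\E f)Lf]$, Theorem \ref{t:kls} gives
$\E|\nabla f|^2\le\psi R\,\E(Lf)^2$. Lemma \ref{l:basic}(c) now yields
$\sqrt R\le\eps^{-1/2}+\frac12\sqrt R$, that is, $R\le4/\eps$.
\end{proof}

\emph{Proof of Theorem \ref{t:sharp}(i).}
Rescale $\omega$ so that $U''(t)=|t|^q$, where $q=p-2\in(0,2)$. Let $t$ be
symmetric and log-concave with variance $s$. By \eqref{e:1d},
$\bbP(|t|\le r\sqrt s)\le\sqrt2\,r$. Together with Jensen's inequality, this
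gives
\[
\tfrac1{16}s^{q/2}\le\E|t|^q\le s^{q/2},\qquad
\bbP\bigl(|t|^q<\eps\,\E|t|^q\bigr)\le\sqrt2\,\eps^{1/q}.
\]
So Lemma \ref{l:quantile} gives $C_h\le\Sigma\le K'C_h$, with $K'$ depending
only on $p$.

The best Gaussian is unique (see Appendix \ref{a:counter}), hence centered.
Stationarity gives $C=C_b$ with $b_z=\E^\nu|\ell_z|^q$. Let $R\ge1$ be the
least number with $C/R\le\Sigma\le RC$. Then $h_z$ and $b_z$ agree to within a
factor $16R^{q/2}$, and by \eqref{e:schr} so do $C_h$ and $C_b$. Hence
$R\le16K'R^{q/2}$, which bounds $R$ because $q<2$.
\endproof

\subsection{Convex Polynomials}

We use two facts about log-concave random variables. The first is the
Carbery-Wright inequality \cite[Theorem 8]{CW}: for a nonzero polynomial $g$
of degree at most $q$, where $q\ge1$, and a nondegenerate log-concave $t$,
\begin{equation}
\label{e:cw}
\bbP\bigl(|g(t)|\le\eps\,\E|g(t)|\bigr)\le K_0\,q\,\eps^{1/q},
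\end{equation}
with $K_0$ universal. The second concerns log-concave variables of mean zero
and variance one. Their moments of each order are uniformly bounded, and their
densities are uniformly bounded below on a fixed neighborhood of the origin
\cite[Section 5]{LV}.

\smallskip
\emph{Proof of Theorem \ref{t:poly}.}
We work in Karhunen-Lo\`eve coordinates and write $t_z=\la a_z,x\ra$.

\smallskip
\emph{Step 1: the covariance.}
By \eqref{e:cw}, condition \eqref{e:smallball} holds with $\eps$ depending
only on $p$. In finite dimensions Lemma \ref{l:quantile} therefore gives
$C_h\le\Sigma\le KC_h$ with $K=K(p)$.

In infinite dimensions, define $\Phi_n$ by replacing $a_z$ with $P_na_z$. Then
$\Phi_n\to\Phi$ in $L^r(\gamma)$ for every finite $r$. The inequality
$U_z(t)\ge U_z(0)+U_z'(0)t$ shows that $e^{-\Phi_n}$ is bounded in each of
these spaces. So the densities converge in $L^2(\gamma)$, and the covariances
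converge in norm. The corresponding $h_z$ converge boundedly, so the operators
$C_h$ converge in norm too. The bounds pass to the limit.

\smallskip
\emph{Step 2: the form of $\Delta$.}
Let $\kappa\in(0,1)$, to be chosen, and let $\nu=N(m,C_{\kappa h})$. Write
$m_z$ and $\sigma_z^2$ for the mean and variance of $t_z$ under $\mu$, and put
$e_z=\E^\mu U_z'(t_z)$. Gaussian integration by parts gives
$m=-\int e_za_z\,d\omega$, which belongs to $\ell^2$. Also
\[
\frac{d\nu}{d\gamma}\propto
\exp\Bigl(\la m,x\ra-\frac\kappa2\int h_z(t_z-m_z)^2d\omega\Bigr).
\]
So we may take $\Delta=\int W_z(t_z-m_z)\,d\omega$, where
\[
W_z(t)=U_z(m_z+t)-U_z(m_z)-e_zt-\tfrac\kappa2h_zt^2 .
\]
By Step 1 and \eqref{e:schr},
\begin{equation}
\label{e:sandwich}
\Sigma/K\le C_h\le C_{\kappa h}\le C_h/\kappa\le\Sigma/\kappa .
\end{equation}
Standardize $\nu$. Then $t_z-m_z=\la a_z',x'\ra$, where
$|a_z'|^2\le\sigma_z^2/\kappa$ and
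$\int\kappa h_z\,a_z'\otimes a_z'\,d\omega\le I$. Also $W_z''\ge-\kappa h_z$,
and the covariance of $\mu$ is at most $KI$. To apply Proposition \ref{p:gap},
it remains to bound $\Delta$ from below and $\cL\Delta$ from above.

\smallskip
\emph{Step 3: a one dimensional estimate.}
Indices with $h_z\sigma_z=0$ contribute nothing to $\Delta$. For the others,
put
\[
g(\tau)=\frac{U_z''(m_z+\sigma_z\tau)}{h_z},\qquad
w(\tau)=\frac{W_z(\sigma_z\tau)}{h_z\sigma_z^2},\qquad
S(\tau)=\sup_{|r|\le|\tau|}g(r).
\]
The variable $\tau_z=(t_z-m_z)/\sigma_z$ is log-concave under $\mu$, with mean
zero and variance one. We have $g\ge0$ and $\E g(\tau_z)=1$. Moreover
\[
w''=g-\kappa,\qquad w(0)=0,\qquad w'(0)=-\E\int_0^{\tau_z}g(r)\,dr .
\]
All norms on the polynomials of degree at most $p-2$ are equivalent. By the
second fact recalled above, there is thus a $B=B(p)\ge1$ which bounds the
coefficients of $g$ and satisfies
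\[
S(1)\ge\frac1B,\qquad|w'(0)|\le B,\qquad
\Bigl|\int_0^\tau g(r)\,dr\Bigr|\ge\frac{|\tau|S(\tau)}B
\quad\text{for all }\tau.
\]
The last inequality compares the norms of $L^1[0,1]$ and $L^\infty[-1,1]$ for
the polynomial $r\mapsto g(\tau r)$.

Choose $\kappa=\kappa_p=1/(2B^2)$. For $|\tau|\ge1$ we have $BS(\tau)\ge1$, and
hence
\[
\tau w'(\tau)\ge\frac{\tau^2S(\tau)}B-\kappa\tau^2-B|\tau|
\ge S(\tau)\Bigl(\frac{\tau^2}{2B}-B^2|\tau|\Bigr).
\]
So there is a $\tau_0=\tau_0(p)$ such that
$\tau w'(\tau)\ge g(\tau)/\kappa\ge0$ for $|\tau|\ge\tau_0$. On
$[-\tau_0,\tau_0]$ the functions $w$, $w'$ and $g$ are bounded in terms of
$p$. Therefore, for some $B'=B'(p)$ and all $\tau$,
\[
w(\tau)\ge-B',\qquad \kappa^{-1}g(\tau)-\tau w'(\tau)\le B'.
\]

\emph{Step 4: conclusion.}
The first of these bounds shows that $\Delta$ is bounded below. Since
$w''\le g$ and $|a_z'|^2\le\sigma_z^2/\kappa$, the second gives
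$\cL W_z\le B'h_z\sigma_z^2$. By \eqref{e:sandwich},
\[
\cL\Delta\le B'\int h_z\sigma_z^2\,d\omega\le B'K\,d(h).
\]
Proposition \ref{p:gap} now gives the result, for $K_p$ large enough.
\endproof

\section{Conclusions}
\label{sec:C}

For even convex quartic local potentials, KL minimization determines the
covariance of the target up to a universal factor, even when the minimal
divergence is large. The resulting pCN method has relaxation time at most
linear in an effective dimension. The covariance guarantee fails for higher
powers, and without symmetry. For convex polynomial local potentials both
guarantees are restored by averaging the Hessian under the target. That
Gaussian is defined through expectations under $\mu$, so Theorem \ref{t:poly}
identifies what an adaptive scheme should estimate; we have not analyzed such
a scheme.

Several questions remain. We have not tried to find the best constant in
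Theorem \ref{t:cov}. We do not know whether that theorem holds for all even
convex quartic polynomials, or whether $\Sigma$ is comparable to
$(\E^\mu\nabla^2V)^{-1}$ for all convex polynomials $V$ of bounded degree. Our
proofs use the local form to reduce anticoncentration of the Hessian to a one
dimensional statement.

\appendix

\section{Counterexamples}
\label{a:counter}

Here we prove parts (ii) and (iii) of Theorem \ref{t:sharp}.

\subsection{Reduction to Lebesgue Reference Measure}

Let $V$ be strictly convex on $\R^n$, of polynomial growth, with $e^{-V}$
integrable. The best Gaussian for $\mu\propto e^{-V}dx$ minimizes
\[
F(m,C)=\E^{N(m,C)}V-\tfrac12\log\det C .
\]
This function has compact sublevel sets and is strictly convex in
$(m,C^{1/2})$; compare \cite{CB}. So the minimizer is unique, it inherits the
linear symmetries of $V$, and every minimizing sequence converges to it.

Adding $\frac\delta2|x|^2$ to $V$ gives a target with reference measure
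$N(0,\delta^{-1}I)$. As $\delta\to0$, its covariance and its best Gaussian
converge to those for $V$. It therefore suffices to construct examples with no
quadratic term.

\subsection{Powers Larger than Four}

Let $\theta=p/2>2$. Call $V$ admissible if
$V(x)=\int|\la a,x\ra|^p\,\omega(da)$, for a finite measure $\omega$ on the
sphere whose support spans the space. The $\theta$-th power of a nonnegative
quadratic form $B[x,x]$ is a constant multiple of $\E|\la\xi,x\ra|^p$ with
$\xi\sim N(0,B)$. It is thus an integral of the same type.

Let $V$ be admissible, with target $\mu$ and best Gaussian $N(0,C_*)$. Let
$\ell$ be a nonzero linear functional, with respective variances $s$ and $c$.
For $N\ge1$ and $\lambda>0$ define
\[
V_N(x_1,\dots,x_N,y)=\sum_{i=1}^NV(x_i)+G(Q,y),
\]
where
\[
Q=\frac1N\sum_{i=1}^N\ell(x_i)^2,\qquad
G(Q,y)=\frac\lambda p\Bigl(Q+\frac{y^2}\lambda\Bigr)^\theta .
\]
Then $V_N$ is admissible. We compute both variances of $y$, letting first
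$N\to\infty$ and then $\lambda\to\infty$.

\smallskip
\emph{The target.}
The variance of $y$ is
\[
\frac{\E^{\mu^{\otimes N}}\int y^2e^{-G(Q,y)}dy}
{\E^{\mu^{\otimes N}}\int e^{-G(Q,y)}dy}.
\]
Both inner integrals are bounded continuous functions of $Q\ge0$. By the law
of large numbers, the ratio converges to the variance of the density
proportional to $e^{-G(s,y)}$. By convexity
$G(s,y)-G(s,0)\ge\frac12s^{\theta-1}y^2$, and equality holds in the limit
$\lambda\to\infty$. By dominated convergence the variance tends to
$s^{1-\theta}$.

\smallskip
\emph{The best Gaussian.}
$V_N$ is invariant under permutations of the $x_i$, and under a change of sign
of any $x_i$ or of $y$. So its best Gaussian has the form
$N(0,C_N)^{\otimes N}\otimes N(0,\sigma_N^2)$, where $(C_N,\sigma_N)$
minimizes
\[
NF(0,C)+\E\,G(Q,y)-\log\sigma .
\]
Put $\phi(\sigma)=\E\,G(0,\sigma\xi)-\log\sigma$ with $\xi\sim N(0,1)$. This
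function is bounded below and has compact sublevel sets in $(0,\infty)$. At
$(C_*,1)$ the term $\E\,G(Q,y)$ is bounded uniformly in $N$, by Jensen's
inequality. Since $G(Q,y)\ge G(0,y)$, comparison with that point gives
\begin{equation}
\label{e:compare}
N\bigl(F(0,C_N)-F(0,C_*)\bigr)+\phi(\sigma_N)\le O(1).
\end{equation}
Hence $C_N\to C_*$, the $\sigma_N$ stay in a compact set, and $Q\to c$ in
every $L^r$ with $r$ finite. Stationarity in $\sigma$ reads
$\E[y\,\partial_yG]=1$. So $\sigma_N$ converges to the unique positive
solution of
\[
\sigma^2\,\E\bigl[\xi^2(c+\sigma^2\xi^2/\lambda)^{\theta-1}\bigr]=1 .
\]
As $\lambda\to\infty$, this $\sigma^2$ tends to $c^{1-\theta}$.

\smallskip
It follows that the closure in $(0,\infty)$ of the set of attainable ratios
$s/c$ is invariant under $r\mapsto r^{1-\theta}$. By \eqref{e:scalar} it
contains some $r>1$, and so it contains $r^{(1-\theta)^k}$ for every $k$.
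Since $1-\theta<-1$, this proves Theorem \ref{t:sharp}(ii).

\subsection{Quartic Potentials without Symmetry}

Let $V(x)=\frac14x^4-\alpha x$ on $\R$, and let $s>c$ be the two variances of
Section \ref{sec:S} for $p=4$. At $\alpha=0$ the mean $m_\mu$ of the target has
derivative $s$ with respect to $\alpha$. The best Gaussian
$N(m_\nu,\sigma^2)$ solves
\[
m_\nu^3+3m_\nu\sigma^2=\alpha,\qquad3\sigma^2(m_\nu^2+\sigma^2)=1,
\]
so $m_\nu$ has derivative $1/(3c)=c$ at $\alpha=0$. Fix a small $\alpha$ with
$m_\nu\ne m_\mu$. Define $V_N=\sum_iV(x_i)+G(X,y)$, where now
\[
X=\frac1N\sum_{i=1}^Nx_i-m_\mu,\qquad
G(X,y)=\lambda(X+y)^4+\lambda(X-y)^4 .
\]
This is a sum of convex quartic polynomials of linear functionals, and
$G(X,y)\ge G(0,y)=2\lambda y^4$. As before, the law of large numbers shows
that the variance of $y$ under the target converges to that of the density
proportional to $e^{-2\lambda y^4}$. This is a constant multiple of
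$\lambda^{-1/2}$.

Under the best Gaussian, $y\sim N(0,\sigma_N^2)$ is independent of the $x_i$,
by the symmetry $y\mapsto-y$. The $x_i$ are exchangeable, with a common
marginal $N(m_N,c_N)$. By Hadamard's inequality their covariance matrix has
determinant at most $c_N^N$. The comparison leading to \eqref{e:compare}
therefore gives $N(F(m_N,c_N)-\min F)\le O(1)$. Hence $m_N\to m_\nu$, and
$\E X\to m_\nu-m_\mu\ne0$. Stationarity in $\sigma_N$ gives
\[
1=\E[y\,\partial_yG]=\lambda\,\E[24X^2y^2+8y^4]\ge24\lambda\sigma_N^2(\E X)^2 .
\]
So $\limsup_N\sigma_N^2=O(\lambda^{-1})$. For large $N$ the variance ratio is
thus at least a constant times $\lambda^{1/2}$, which proves Theorem
\ref{t:sharp}(iii).

\end{document}
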